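\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\R}{\mathbb R}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[The limit law of the minimax estimator]{The Limit Law of the Minimax Estimator under Absolute Error and the First Complex Zero of the Error Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
No formula is known for the minimax estimator of the parameter of a coin under absolute error. We find its limit law for $p_*<p<1-p_*$, where $p_*\approx0.0388$. The estimator is asymptotically normal with an explicit bias of order $n^{-1/2}$, and every least favorable prior decays like $e^{-\sqrt n\,S(p)}$ with an explicit $S$. The same law holds for all one-parameter exponential families, with a continuous weight and a convex loss having a symmetric corner. It is valid from the hardest parameter, assumed unique, up to the point where the bias reaches $b_*\approx2.0515$ standard deviations. Here $b_*/\sqrt2$ is the real part of the first complex zero of the error function. The constant is sharp: for a generic smooth weight the convergence breaks down exactly there.
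\end{abstract}

\maketitle

\section{Introduction}

A coin with unknown probability $p$ of heads is tossed $n$ times, and the estimate $a_k$ is announced if $k$ heads appear. For squared error, Hodges and Lehmann \cite{HL} found the minimax choice
\begin{equation}\label{HL}
a_k=\frac kn+\frac{1}{1+\sqrt n}\Big(\frac12-\frac kn\Big),
\end{equation}
together with the least favorable prior $\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$. These formulas show what minimaxity does in large samples. The estimator has a bias of the same order as its standard deviation, and the prior gives mass $e^{-c\sqrt n}$ to intervals away from $1/2$.

For absolute error one has to minimize the sup-norm of the penalty function
\[
D(p)=\sum_{k=0}^n\binom nk p^k(1-p)^{n-k}|p-a_k|,
\]
and no formula is available. Benko, Coroian, Dragnev and Orive \cite{BCDO} proved that the optimal nodes $a_k$ increase and have the \emph{equimax property}: $D$ attains its norm between any two consecutive nodes. They also proved that the nodes become uniformly distributed. As they note, this does not distinguish the minimax estimator from $k/n$. They asked for the asymptotics of the least favorable priors and whether each subinterval contains a single maximum, and they conjectured the equimax property for other convex losses.

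We determine the counterpart of \eqref{HL}. Let $Z$ be standard normal, and let $\beta(p)$ be the number with the sign of $\frac12-p$ for which
\[
E\big|\beta(p)+\sqrt{p(1-p)}\,Z\big|=\frac1{\sqrt{2\pi}} .
\]
We prove that the minimax nodes satisfy
\begin{equation}\label{coinlaw}
a_k=\frac kn+\frac{\beta(k/n)+o(1)}{\sqrt n}
\end{equation}
uniformly for $k/n$ in compact subsets of $(p_*,1-p_*)$, where $p_*\approx0.0388$. Moreover, all least favorable priors $\pi_n$ satisfy
\[
\frac1{\sqrt n}\log\pi_n([0,p])\longrightarrow-\int_p^{1/2}\frac{\beta(t)}{t(1-t)}\,dt,\qquad p_*<p<\tfrac12 .
\]
Both statements are cases of a theorem on weighted estimation in arbitrary one-parameter exponential families. At $p_*$ the bias equals $b_*\approx 2.0515$ standard deviations, and $b_*$ is determined by the complex zeros of the error function. We show that the general theorem is false with any larger constant, already for the coin with smooth weights arbitrarily close to $1$.

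The H\'ajek--Le Cam theory \cite{H} gives the first term of the minimax risk. The second-order theory of Levit \cite{L}, Bickel \cite{B} and Johnstone and MacGibbon \cite{JM} gives, in various models, the next term and approximately least favorable priors; see \cite{SDT} for a recent instance. Such results do not describe the exact minimax estimator at a point where the prior has mass $e^{-c\sqrt n}$, because a change of the estimator there affects the Bayes risk by less than every power of $n$. A strong bias of minimax estimators away from the hardest parameter was observed numerically by Ferrie and Blume-Kohout \cite{FB}. We know of no earlier limit law at such points, apart from cases with a closed formula like \eqref{HL}.

Our method is to pass to the limit in the game itself. Near each point, the optimal strategies of both players converge to an equilibrium of a Gaussian game with an infinite prior. The equimax property turns the equilibrium conditions into an equation for the estimator, and we prove a rigidity theorem for it. The linearized equation has the kernel $\sgn(z)e^{-z^2/2}$. Barnes, Dytso, Liu and Poor \cite{BDLP} met this kernel when they characterized the priors with a linear posterior median, and they observed that the zeros of the error function produce signed solutions. We also use the monotonicity argument of Karlin and Rubin \cite{KR}, the classical device of P\'olya peaks, and exponential weights in the manner of Agmon \cite{A}.

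Section 2 describes the setting and states the main result, Theorem \ref{main}. The limiting game is studied in Section 3, and Theorem \ref{main} is proved in Section 4. In Section 5 we return to the coin and locate the maxima of its penalty function. Section 6 shows that $b_*$ is sharp, and Section 7 lists what remains open.

\section{The minimax estimation}

Consider an exponential family with densities $e^{\eta x-\psi(\eta)}$ with respect to a non-degenerate measure on $\R$. We index it by the mean $p=\psi'(\eta)$ and write $\sigma^2(p)$ for the variance. The parameter lies in an interval $I=[p_-,p_+]$, $p_-<p_+$, which corresponds to interior points of the natural parameter space. For the coin we also allow the endpoints $0$ and $1$. An estimator is a function $\delta(X)\in I$ of the mean $X$ of $n$ observations.

Let $w>0$ be continuous on $I$. Let $L$ be a convex function on $\R$ with $L(0)=0$ and $L'(0\pm)=\pm1$, the main example being $L(t)=|t|$. Put
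\[
D(\delta;p)=E_pL(\delta(X)-p),\qquad v_n=\min_\delta\max_{p\in I}w(p)D(\delta;p).
\]
By Wald's minimax theorem \cite{W}, minimax estimators $\delta_n$ and least favorable priors $\pi_n$ exist. Each $\delta_n$ is Bayes for each $\pi_n$, and
\begin{equation}\label{saddle}
w(p)D(\delta_n;p)\le v_n\quad\text{on }I,\qquad\text{with equality on }\supp\pi_n .
\end{equation}
Write $\mu_n=w\pi_n$ and $f_p(x)=e^{n(\eta x-\psi(\eta))}$; for the coin, $f_p(x)=p^{nx}(1-p)^{n-nx}$. By the \emph{posterior at $x$} we mean the normalization of $f_p(x)\,d\mu_n(p)$. After a change on a null set, $\delta_n(x)$ minimizes the posterior expectation of $L(a-p)$ for \emph{every} real $x$ (for the coin, every $x\in[0,1]$). We then call $(\delta_n,\pi_n)$ an \emph{optimal pair}. For the coin all posteriors are defined, since a prior on $\{0,1\}$ has Bayes risk zero and is not least favorable.

We assume throughout that $w\sigma$ attains its maximum on $I$ at a single point $p_0$, which may be an endpoint. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\rho(b)=E|Z+b|$. Where $\sigma(p)>0$, define $b(p)$ and $S(p)$ by
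\begin{gather*}
w(p)\sigma(p)\rho(b(p))=w(p_0)\sigma(p_0)\rho(0),\qquad \sgn b(p)=\sgn(p_0-p),\\
S(p)=\int_p^{p_0}\frac{b(t)}{\sigma(t)}\,dt .
\end{gather*}
Let $\mathcal Z$ be the zero set of the entire function $2\Phi(z)-1=\operatorname{erf}(z/\sqrt2)$, and put
\[
b_*=\min\{\operatorname{Re}z:\ z\in\mathcal Z,\ \operatorname{Re}z>0\}.
\]
The first complex zero of $\operatorname{erf}$ is approximately $1.450616+1.880943\,i$ (see \cite{FCC}), so $b_*\approx2.0515$ and $\rho(b_*)/\rho(0)\approx2.5897$. Finally, let $U$ be the open interval of interior points $p$ of $I$ such that $|b|<b_*$ on the closed segment between $p$ and $p_0$.

\begin{theorem}\label{main}
Let $(\delta_n,\pi_n)$ be any sequence of optimal pairs.
\begin{itemize}
\item[(i)] Locally uniformly in $U$,
\begin{equation}\label{law}
\sqrt n\,(\delta_n(x)-x)\longrightarrow\sigma(x)b(x),
\end{equation}
and $w(p)D(\delta_n;p)/v_n\to1$. For $p\in U$, the law of $\sqrt n(\delta_n(X)-p)$ under $P_p$ tends to $N(\sigma(p)b(p),\sigma^2(p))$.
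\item[(ii)] If $p\in U$ and $p<p_0$, then $n^{-1/2}\log\pi_n([p_-,p])\to-S(p)$. If $p\in U$ and $p>p_0$, the same holds for $\pi_n([p,p_+])$.
\end{itemize}
\end{theorem}

For the coin with $I=[0,1]$ and $w=1$ we have $\sigma b=\beta$ and $U=(p_*,1-p_*)$, where $4p_*(1-p_*)=(\rho(0)/\rho(b_*))^2$. This gives \eqref{coinlaw}.

We first collect some standard facts. The letters $c,C$ denote positive constants, and $n$ is always large. The central limit theorem holds uniformly on compact sets where $\sigma>0$. By Taylor's formula for $\psi$ (Hoeffding's lemma for the coin),
\begin{equation}\label{tails}
\limsup_{n\to\infty}\ \sup_{p\in I}E_p\,e^{r\sqrt n|X-p|}<\infty\qquad\text{for every }r>0 .
\end{equation}
Let $x^*$ be the point of $I$ nearest to $x$. Then, uniformly on $I$,
\begin{equation}\label{mle}
\sqrt n\,D(X^*;p)\le\sigma(p)\rho(0)+o(1);
\end{equation}
where $\sigma$ is small, use the Cauchy--Schwarz inequality. Together with the local asymptotic minimax theorem \cite{H}, this gives
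\begin{equation}\label{value}
\sqrt n\,v_n\to w(p_0)\sigma(p_0)\rho(0).
\end{equation}
Since $v_n\le\int wD(X^*;\cdot)\,d\pi_n$, it follows that $\pi_n$ tends weakly to the unit mass at $p_0$.

\begin{lemma}\label{basic}
Every optimal pair has the following properties.
\begin{itemize}
\item[(i)] The posterior at $x$ gives mass at least $c$ to each of $\{p\le\delta_n(x)\}$ and $\{p\ge\delta_n(x)\}$.
\item[(ii)] $\delta_n$ is nondecreasing. If $L(t)=|t|$ and $x<x'$, then $[\delta_n(x),\delta_n(x')]$ meets $\supp\pi_n$; in particular, $\delta_n(x+)\in\supp\pi_n$.
\item[(iii)] $|\delta_n(x)-x^*|\le C_0/\sqrt n$, where $C_0$ depends on $w$ only through $\max w/\min w$.
\end{itemize}
\end{lemma}

\begin{proof}
The one-sided derivatives of $L$ lie between $1$ and $C$ in absolute value on $I-I$. So (i) follows from the first-order conditions at $\delta_n(x)$.

For (ii), let $a$ be the smallest Bayes action at $x'$. Then
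\[
\int L'_+(a-p)f_p(x')\,d\mu_n(p)\ge0 .
\]
We claim that the same integral with $x$ in place of $x'$ is positive. This is clear if the posterior at $x$ has no mass to the right of $a$. Otherwise, subtract $f_a(x)/f_a(x')$ times the first integral from the second. The result is positive, because $f_p(x)/f_p(x')$ strictly decreases in $p$. Hence $\delta_n(x)\le a\le\delta_n(x')$. If $L(t)=|t|$, then $a$ is the smallest median of the posterior at $x'$, so it lies in $\supp\pi_n$.

It suffices to prove (iii) for $x\in I$. Let $p=x+2n^{-1/2}\max\sigma$. If $p\notin I$, then $\delta_n(x)<p$. If $p\in I$, then $P_p(X\ge x)\ge\frac34$, so
$\frac34(\delta_n(x)-p)\le D(\delta_n;p)\le C/\sqrt n$. The lower bound is symmetric.
\end{proof}

Given points $p_n$ tending to an interior point $\bar p$ of $I$, we use the \emph{local coordinates}
\[
T_n(t)=\frac{\sqrt n\,(t-p_n)}{\sigma(p_n)},\qquad y=T_n(x),\qquad u=T_n(p),\qquad d_n=T_n\circ\delta_n\circ T_n^{-1}.
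\]
The likelihood ratio $\ell_n(y,u)=f_p(x)/f_{p_n}(x)$ satisfies
\begin{equation}\label{lr}
\partial_u\log\ell_n(y,u)=(y-u)\,\sigma^2(p_n)/\sigma^2(p),\qquad\ell_n(y,0)=1 .
\end{equation}
Thus $\ell_n\to e^{uy-u^2/2}$ locally uniformly, together with the derivative in $y$. For fixed $y$ we have $\ell_n(y,u)\le C_ye^{-c(u-y)^2}$ on $T_n(I)$.

\section{Nash-equilibria of the limiting game}

For a nondecreasing $d:\R\to\R$, let $R_d(u)=E|d(u+Z)-u|$.

\begin{definition}
An \emph{equilibrium of level $b\ge0$} is a pair $(d,\Pi)$, where $d$ is nondecreasing and $\Pi$ is a nonzero measure on $\R$, such that:
\begin{itemize}
\item[(a)] for every $y$, the measure $\varphi(y-u)\,d\Pi(u)$ has finite mass $m(y)$, and $d(y)$ is one of its medians;
\item[(b)] $R_d\le\rho(b)$ on $\R$, with equality on $\supp\Pi$.
\end{itemize}
It is \emph{left-finite} if $\Pi((-\infty,0])<\infty$.
\end{definition}

The basic example is $d(y)=y+b$, $d\Pi=e^{bu}du$. Equilibria may be translated, and $\Pi$ may be multiplied by a constant. The proof of Lemma \ref{basic}(ii) gives the continuous form of the equimax property,
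\begin{equation}\label{contact}
R_d(d(y+))=\rho(b)\qquad\text{for all }y .
\end{equation}
By monotonicity, $|d(y)-y|\le2R_d(y)\le2\rho(b)$. Hence, for $0\le s\le1$,
\[
m(y)\le2\int_{u\le y+2\rho(b)}\varphi(y-u)\,d\Pi(u)\le Cm(y-s),
\]
and likewise $m(y)\le Cm(y+s)$. So if $m(0)=1$, then
\begin{equation}\label{harnack}
\Pi([u,u+1])\le Ce^{C|u|},\qquad\Pi([-C,C])\ge1/C,
\end{equation}
where $C$ depends only on an upper bound for $b$.

The linearization of the risk at $y+b$ is, up to a shift, the operator
\[
K_bg(y)=\int\sgn(z)\,\varphi(z-b)\,g(y+z)\,dz .
\]
It multiplies $e^{\lambda y}$ by
\begin{equation}\label{symbol}
e^{\lambda b+\lambda^2/2}\big(2\Phi(b+\lambda)-1\big).
\end{equation}
The set $\mathcal Z$ is symmetric about both axes, and its only point on the imaginary axis is the simple zero $0$.

\begin{lemma}\label{liouville}
Each vertical strip of finite width contains finitely many points of $\mathcal Z$. Let $g$ be continuous, with $K_bg=0$ and $|g(y)|\le C(e^{r y}+e^{s y})$, where $r\le s$. If the strip $b+r\le\operatorname{Re}z\le b+s$ contains no point of $\mathcal Z$, then $g=0$. If it contains only the point $0$, then $g$ is a multiple of $e^{-by}$.
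\end{lemma}

\begin{proof}
Replacing $g$ by $e^{by}g$, we may take $b=0$. Let $k(\lambda)=\int\sgn(z)\varphi(z)e^{\lambda z}dz$, which is \eqref{symbol} for $b=0$. Integration by parts and the Riemann--Lebesgue lemma give
\[
\lambda k(\lambda)=-2\varphi(0)+\int|z|\varphi(z)e^{\lambda z}dz\longrightarrow-2\varphi(0)
\]
as $\lambda\to\infty$ in a vertical strip. This proves the first assertion.

Let $\chi\in C_c^\infty$, with $\int\chi=0$ in the second case. Then $k(\lambda)^{-1}\int\chi(y)e^{\lambda y}dy$ is holomorphic and rapidly decreasing in a slightly wider strip. So it equals $\int\xi(y)e^{\lambda y}dy$ for some $\xi$ with $\int|\xi|(e^{ry}+e^{sy})\,dy<\infty$. Thus $\chi=\xi*(\varphi\sgn)$, and $\int\chi g=\int\xi\,K_0g=0$.
\end{proof}

The next lemma tests the inequality $R_d\le\rho(b)$ against the prior $e^{bu}du$. Part (ii) is a form of Blyth's admissibility theorem \cite{Bl}.

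\begin{lemma}\label{flux}
Let $d$ be nondecreasing with $R_d\le\rho(b)$, where $b\ge0$. Put $g(y)=d(y)-y-b$ and
\[
H(u)=\int\Phi(-|y+b-u|)\,e^{by}g(y)\,dy .
\]
\begin{itemize}
\item[(i)] If $b>0$, then $H$ is nonpositive and nonincreasing, and $H\equiv0$ only if $g\equiv0$.
\item[(ii)] If $b=0$, then $g\equiv0$.
\item[(iii)] As $b\to0$, $\sup|g|\to0$ uniformly over all such $d$.
\end{itemize}
\end{lemma}

\begin{proof}
Recall that $g$ is bounded. The difference
\[
|d(y)-u|-|y+b-u|-\sgn(y+b-u)g(y)
\]
equals $2|d(y)-u|$ if $u$ is between $y+b$ and $d(y)$, and $0$ otherwise (for $u\ne y+b$). Let $V(u)\ge0$ be its integral against $\varphi(y-u)\,dy$. Since $e^{bu}\varphi(y-u)=e^{by+b^2/2}\varphi(y+b-u)$, we get
\[
e^{b^2/2-bu}H'(u)=R_d(u)-\rho(b)-V(u)\le-V(u).
\]
Also $\int V\ge c\int g^2$ by Fubini's theorem. As $d$ is monotone, $g=0$ a.e.\ implies $g\equiv0$.

If $b>0$, then $H(-\infty)=0$, and (i) follows. If $b=0$, then $H$ is bounded, so $\int V<\infty$ and $g\in L^2$. Then $H(\pm\infty)=0$, so $\int V=0$, which proves (ii). If (iii) failed, translation and Helly's selection theorem would produce a counterexample to (ii).
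\end{proof}

We can now prove the rigidity theorem. For the application it is essential that closeness to $y+b$ is assumed only at $+\infty$, and that $\varepsilon$ does not degenerate as $b\to0$.

\begin{theorem}\label{rigid}
For each $0<b_1<b_*$ there is $\varepsilon>0$ with the following property. Let $(d,\Pi)$ be a left-finite equilibrium of level $b\in(0,b_1]$ with
\[
\limsup_{y\to+\infty}|d(y)-y-b|\le\varepsilon .
\]
Then $d(y)=y+b$ for all $y$, and $\Pi$ is a multiple of $e^{bu}du$.
\end{theorem}

\begin{proof}
We may replace $d(y)$ by $d(y+)$, which is again a median. Put $g=d-y-b$. We shall see that the optimality conditions of the two players force opposite signs on the leading term of $g$.

\emph{Step 1: the equimax equations.} Let
\begin{equation}\label{A}
A(s)=E[\sgn(Z+s)(Z+b)],\qquad G(y,u)=\int\sgn(t-y)g(t)\varphi(t-u)\,dt .
\end{equation}
Then $A'(s)=2\varphi(s)(b-s)$ and $A\le A(b)=\rho(b)$. We have
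\[
A(u-y)+G(y,u)=\int\sgn(t-y)(d(t)-u)\varphi(t-u)\,dt\le R_d(u)\le\rho(b).
\]
By \eqref{contact}, equality holds throughout at $u=d(y)$, so the derivative in $u$ of the left side vanishes there. Hence
\begin{gather}
G(y,y+b)\le0\le G(y,d(y)),\label{ineq}\\
2\varphi(b+g(y))\,g(y)=\partial_uG(y,d(y)).\label{ident}
\end{gather}
Note that $G(y,y+b)=K_bg(y)$.

\emph{Step 2: choice of a peak.} Suppose that the assertion about $d$ is false. Then there are left-finite equilibria $(d_j,\Pi_j)$, $j\ge2$, of levels $b_j\in(0,b_1]$, with $g_j\not\equiv0$ and $\limsup_{y\to\infty}|g_j(y)|\le1/j$. We may assume $b_j\to b\in[0,b_1]$. Fix $\gamma>0$ with $b_1+\gamma<b_*$, and let
\[
\omega_j(y)=\max\big(e^{\gamma y},e^{-(b_j+\gamma)y}\big),\qquad W_j(t)=\sup_y\frac{|g_j(y)|}{\omega_j(y-t)} .
\]
Fix $j$. The function $H_j$ of Lemma \ref{flux} satisfies $|H_j(t)|\le Ce^{b_jt}W_j(t)$. So part (i) of that lemma gives $W_j(t)\ge c_je^{-b_jt}$ for large $t$.

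Choose $y_t$ at which the quotient defining $W_j(t)$ is at least $W_j(t)/2$. On any half-line $y\le M$ this quotient is $O(e^{-(b_j+\gamma)t})$, so $y_t\to\infty$ as $t\to\infty$. Take $t$ so large that $|g_j|\le2/j$ on $[y_t-j,\infty)$, and translate $y_t$ to the origin. As $\omega_j$ is submultiplicative, we now have
\begin{equation}\label{peak}
e_j:=|g_j(0)|>0,\qquad|g_j|\le2e_j\omega_j\ \text{ on }\R,\qquad|g_j|\le2/j\ \text{ on }[-j,\infty).
\end{equation}

Along a subsequence, $g_j/e_j$ converges weakly$^*$ on bounded intervals to a function $h$. By \eqref{peak} and \eqref{ident}, the convergence holds at every point and the pointwise limit is continuous. In particular $|h(0)|=1$. From \eqref{ineq} we get $K_bh=0$. Lemma \ref{liouville}, applied to the strip $-\gamma\le\operatorname{Re}z\le b+\gamma$, gives $h=\pm e^{-by}$. For the translated equilibria we still have $H_j(0)\le0$. Therefore
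\[
h(y)=-e^{-by}.
\]

\emph{Step 3: the Bayes property.} Normalize $\Pi_j$ so that \eqref{harnack} holds, and let
\[
\Delta_j(u)=\int_{y\le0}\big(|y+b_j-u|-|d_j(y)-u|\big)\varphi(y-u)\,dy .
\]
Since $d_j(y)$ is a median, $\int\Delta_j\,d\Pi_j\ge0$. Fubini's theorem applies here because $g_j$ is bounded and $\Pi_j$ is left-finite.

For $u\ge0$, \eqref{peak} gives $|\Delta_j(u)|\le Ce_je^{-u^2/2}$. For $u\in\supp\Pi_j$, the integral over all $y$ is $\rho(b_j)-R_{d_j}(u)=0$, so $\Delta_j(u)$ is also minus the integral over $y>0$. The same bound therefore holds on all of $\supp\Pi_j$. By dominated convergence, locally uniformly in $u$,
\[
\frac{\Delta_j(u)}{e_j}\to\int_{y\le0}\sgn(y+b-u)e^{-by}\varphi(y-u)\,dy=-e^{b^2/2-bu}\,\Phi(-|u-b|)<0 .
\]
By \eqref{harnack}, $\int\Delta_j\,d\Pi_j<0$ for large $j$. This contradiction proves the assertion about $d$.

\emph{Step 4: the prior.} This step is also contained in the proof of \cite[Theorem 9]{BDLP}. Let $\nu=e^{-bu}\Pi$. Since $d(y)=y+b$, each $s$ is a median of $\varphi(u-s)\,d\nu(u)$. So $\int\sgn(u-s)\varphi(u-s)\,d\nu(u)=0$ whenever $s$ is not an atom. For $0\le\chi\in C_c^\infty$, the function $f=\chi*\nu\ge0$ therefore satisfies $K_0f=0$. Differentiation gives
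\[
f(s)=\int f(s+z)\,\tfrac12|z|e^{-z^2/2}\,dz .
\]
Thus $f$ is a nonnegative continuous harmonic function of a recurrent random walk, and so it is constant. Hence $\nu$ is a multiple of Lebesgue measure.
\end{proof}

\section{The asymptotic behavior of the optimal strategies}

We work to the left of $p_0$; the other side follows by reflection. Let $F_n(s)=\mu_n(\{p\le s\})$.

\begin{lemma}\label{doubling}
Let $p_-<p'<p_0$. There is $C$ such that
\[
F_n(s+t/\sqrt n)\le Ce^{Ct}F_n(s)\qquad\text{for } s\in[p',p_0],\ t\ge0 .
\]
\end{lemma}

\begin{proof}
Let $p''=p_0$ if $p_0=p_+$, and otherwise take $p''\in(p_0,p_+)$. Let $s\in[p',p'']$. If $x\le s-C_0/\sqrt n$, then $\delta_n(x)\le s$, and Lemma \ref{basic}(i) gives
\[
\int_{p>s}f_p(x)\,d\mu_n\le C\int_{p\le s}f_p(x)\,d\mu_n .
\]
Integrating over these $x$, we obtain
\[
\int_{p>s}P_p\big(X\le s-C_0/\sqrt n\big)\,d\mu_n(p)\le CF_n(s).
\]
The integrand is at least $c$ for $s<p\le s+n^{-1/2}$. So $F_n(s+n^{-1/2})\le CF_n(s)$. Now iterate, and use that $F_n(p'')\ge cF_n(p_+)$ because $\pi_n$ concentrates at $p_0$.
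\end{proof}

In particular $F_n(s)>0$ for these $s$.

\begin{lemma}\label{limit}
Let $p_n\to\bar p\in(p_-,p_+)$. Every subsequence has a further subsequence along which the following hold.
\begin{itemize}
\item[(i)] $d_n\to d$ at every point, $R_d\le\rho(b(\bar p))$, and
$\sqrt n\,D(\delta_n;T_n^{-1}u)/\sigma(p_n)\to R_d(u)$ locally uniformly.
\item[(ii)] If $\bar p<p_0$, the images $\Pi_n$ of $\mu_n/F_n(p_n)$ under $T_n$ converge vaguely to a measure $\Pi$, and $(d,\Pi)$ is a left-finite equilibrium of level $b(\bar p)$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma \ref{basic} and Helly's theorem give $d$. The risks converge by the central limit theorem, with uniform integrability supplied by \eqref{tails} and Lemma \ref{basic}(iii). The bound on $R_d$ follows from \eqref{saddle} and \eqref{value}.

For (ii), we have $\Pi_n((-\infty,0])=1$, and $\Pi_n((-\infty,u])\le Ce^{Cu}$ for $u\ge0$ by Lemma \ref{doubling}. So a vague limit $\Pi$ exists, and it satisfies the same upper bounds. The main point is that $\Pi\ne0$.

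Let $\tilde\delta$ equal $x^*$ for $x\le p_n$ and $\delta_n$ elsewhere, and put
\[
B_n(u)=\sqrt n\,\big[D(\tilde\delta;p)-D(\delta_n;p)\big].
\]
As $\delta_n$ is Bayes, $\int B_n\,d\Pi_n\ge0$. By Lemma \ref{basic}(iii) and \eqref{tails}, for every $r>0$,
\[
B_n(u)\le CP_p(X\le p_n)\le C_r\min(1,e^{-ru}).
\]
On $[p_-,p_n]$ the function $w\sigma$ stays away from its maximum. So for $u\le0$ in $\supp\Pi_n$, formulas \eqref{saddle}--\eqref{value} give
\[
B_n(u)\le\sqrt n\,\big[D(X^*;p)-v_n/w(p)\big]+CP_p(X>p_n)\le-2c+Ce^{u}.
\]
Hence, for a fixed large $M$,
\[
c\,\Pi_n((-\infty,-M])\le C_r\int_{u>-M}\min(1,e^{-ru})\,d\Pi_n(u).
\]
If $\Pi=0$ and $r$ is large, the left side tends to $c$ and the right side to $0$. Thus $\Pi\ne0$.

Every point of $\supp\Pi$ is a limit of points of $\supp\Pi_n$, so $R_d=\rho(b(\bar p))$ on $\supp\Pi$. By \eqref{lr}, the measures $\ell_n(y,u)\,d\Pi_n(u)$ converge weakly, with their first moments, to $e^{uy-u^2/2}d\Pi(u)$. The rescaled loss tends to $|t|$ and is at most $C|t|$. Therefore $d(y)$ is a median of the limit.
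\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $h_n(x)=\sqrt n(\delta_n(x)-x)/\sigma(x)-b(x)$. If $p_0$ is interior and $p_n\to p_0$, then $h_n(p_n)\to0$ by Lemmas \ref{limit}(i) and \ref{flux}(ii).

Now fix $p_1\in U$ with $p_1<p_0$. Let $b_1=\max_{[p_1,p_0]}b<b_*$, and take $\varepsilon$ from Theorem \ref{rigid}. By Lemma \ref{flux}(iii) there is $p_2\in(p_1,p_0)$ such that, for $\bar p\in[p_2,p_0)$, every equilibrium of level $b(\bar p)$ satisfies $|d(y)-y-b(\bar p)|\le\varepsilon$ for all $y$. By Theorem \ref{rigid}, all local limits at such points are $y+b(\bar p)$. Hence $h_n\to0$ locally uniformly on $[p_2,p_0)$.

Suppose that for some $\varepsilon'\in(0,\varepsilon]$ and infinitely many $n$ we have $|h_n|>\varepsilon'$ somewhere on $[p_1,p_2]$. Fix $p_3\in(p_2,p_0)$. Choose $p_n\in[p_1,p_2]$ such that
\[
|h_n(p_n)|>\varepsilon',\qquad |h_n|\le\varepsilon'\ \text{ on }[p_n+n^{-1/2},p_3].
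\]
Pass to a subsequence with $p_n\to\bar p$ and apply Lemma \ref{limit}. The limit satisfies $|d(y)-y-b(\bar p)|\le\varepsilon'$ for all large $y$, and $|d(0)-b(\bar p)|\ge\varepsilon'$. This contradicts Theorem \ref{rigid}, and \eqref{law} is proved. The other statements of (i) follow from Lemma \ref{limit}(i) and the central limit theorem.

(ii) Let $p_n\to\bar p\in U$, $\bar p<p_0$. By (i) and Theorem \ref{rigid}, every limit $\Pi$ is a multiple of $e^{b(\bar p)u}du$. We claim that $\theta:=1-\Pi((-\infty,0])$ is zero. Indeed, if $u_n\to-\infty$ slowly enough, then $T_n^{-1}(u_n)\to\bar p$, and both $\Pi_n((-\infty,2u_n])$ and $\Pi_n((-\infty,u_n/2])$ tend to $\theta$. If $\theta>0$, the local limit at the points $T_n^{-1}(u_n)$ would be the zero measure, contrary to Lemma \ref{limit}.

So $\Pi((-\infty,u])=e^{b(\bar p)u}$. It follows that
\[
\log F_n(p+n^{-1/2})-\log F_n(p)\to b(p)/\sigma(p)
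\]
locally uniformly in $U\cap(p_-,p_0)$. Summing, we get for $p<p'$ in this interval
\[
n^{-1/2}\big(\log F_n(p')-\log F_n(p)\big)\to S(p)-S(p').
\]
By Lemma \ref{doubling} and the concentration of $\pi_n$ at $p_0$,
\[
\limsup_{n\to\infty} n^{-1/2}|\log F_n(p')|\le C(p_0-p').
\]
Let $p'\to p_0$. Since $\mu_n$ and $\pi_n$ are comparable, (ii) follows.
\end{proof}

\begin{remark}
The minimax estimator is asymptotically inefficient at every interior $p\ne p_0$, also outside $U$. Indeed, suppose that $\sqrt n(\delta_n(X)-p)$ tends to $N(0,\sigma^2(p))$ along a subsequence. Then the monotone limit in Lemma \ref{limit} is $d(y)=y$. Its risk $\rho(0)$ is everywhere below $\rho(b(p))$, which is impossible because $\Pi\neq0$.
\end{remark}

\section{The maxima of the penalty function for the coin}

We return to the coin with $I=[0,1]$ and $w=1$, and write $a_k=\delta_n(k/n)$ and $D=D(\delta_n;\cdot)$. For large $n$ and inside $U$, part (i) below confirms the conjecture of \cite{BCDO} for a class of convex losses, and part (ii) answers their question about single maxima.

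\begin{theorem}\label{coin}
Let $J\subset(p_*,1-p_*)$ be compact. For all large $n$ and all $k$ with $k/n\in J$, the following hold.
\begin{itemize}
\item[(i)] If $L$ has a Lipschitz derivative on each of $(-1,0)$ and $(0,1)$, then $(a_{k-1},a_k)$ meets $\supp\pi_n$. In particular, it contains an absolute maximum of $D$.
\item[(ii)] If $L(t)=|t|$, then $D$ is strictly concave on $[a_{k-1},a_k]$. Its unique maximum point $q_k$ there is an atom of every least favorable prior. Uniformly in $k$,
\[
n(q_k-a_{k-1})\to\tfrac12,\qquad n(a_k-q_k)\to\tfrac12 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The derivative of $D$ jumps upwards at an interior node, so by \eqref{saddle} such a node is not in $\supp\pi_n$. Shifting the index, suppose that $[a_k,a_{k+1}]$ misses $\supp\pi_n$ for a sequence of pairs $(n,k)$. Let $\nu$ be the posterior given $k$ heads, and let
\[
\tau(p)=\frac{p(1-a_k)}{(1-p)a_k}.
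\]
The posterior given $k+j$ heads is proportional to $\tau^j\nu$ for $k+j<n$. Hence
\[
\int L'(a_k-p)\,d\nu=0=\int\tau(p)L'(a_{k+1}-p)\,d\nu .
\]
On $\supp\nu$ we have $(1-\tau(p))L'(a_{k+1}-p)\ge|p-a_k|$. Therefore, by Theorem \ref{main},
\[
\int|p-a_k|\,d\nu\le\int\big[L'(a_{k+1}-p)-L'(a_k-p)\big]d\nu\le C(a_{k+1}-a_k)=o(n^{-1/2}).
\]
Take $j=\lfloor\sqrt n\rfloor$. Then $\tau^j\to1$ in $\nu$-probability. By Lemma \ref{basic}(i) and (iii),
\[
\int\tau^{2j}d\nu\le C\tau(a_{k+2j})^{2j}\le C' .
\]
So $\tau^j\to1$ in $L^1(\nu)$, and $\sqrt n(p-a_k)\to0$ in probability also under the posterior given $k+j$ heads. Lemma \ref{basic}(i) yields $\sqrt n(a_{k+j}-a_k)\to0$. But this limit is $1$ by Theorem \ref{main}.

(ii) It suffices to consider sequences $p_n=k/n\to\bar p\in U$. Write $b=b(\bar p)$ and $\sigma=\sigma(\bar p)$. On $[a_{k-1},a_k]$ the function $D$ equals the polynomial
\[
D_k(p)=\Big(\sum_{j\ge k}-\sum_{j<k}\Big)\binom njp^j(1-p)^{n-j}(a_j-p).
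\]
In local coordinates, $\sqrt nD_k/\sigma$ and $\sqrt nD_{k+1}/\sigma$ both converge to the function $A(u)$ of \eqref{A}, locally uniformly with two derivatives. To see this, differentiate under the expectation by \eqref{lr}, and use \eqref{law}, \eqref{tails} and the central limit theorem.

The local coordinates of $a_{k\pm1}$ tend to $b$, and $A''(b)=-2\varphi(b)$. So on $[a_{k-1},a_{k+1}]$ both polynomials have second derivative $-(1+o(1))\kappa_n$, where $\kappa_n=2\varphi(b)\sqrt n/\sigma$. This proves strict concavity. By (i), $q_k$ is an isolated point of $\supp\pi_n$, hence an atom.

Since $D(q_k)=D(q_{k+1})=v_n$, Taylor's formula for $D(a_k)$ from either side gives $a_k-q_k\sim q_{k+1}-a_k$. It also shows that the jump of $D'$ at $a_k$ is $(1+o(1))\kappa_n(q_{k+1}-q_k)$. On the other hand, this jump equals $2P_{a_k}(nX=k)\sim2\varphi(b)/(\sigma\sqrt n)$. Hence $q_{k+1}-q_k\sim1/n$, and the two limits follow.
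\end{proof}

\section{The sharpness of the threshold}

By \eqref{symbol}, a zero $b_*+i\tau_*\in\mathcal Z$ gives the solution $e^{(b_*-b)y}\cos\tau_*y$ of $K_bg=0$. As one moves left from $p_0$, this oscillation is damped while $b<b_*$ and amplified once $b>b_*$. We now show that this does destroy the limit law.

In this section $L(t)=|t|$. Start from a $C^\infty$ weight for which the left endpoint $p_*$ of $U$ is interior to $I$ and $(w\sigma)'(p_*)>0$. The coin with $w=1$ is an example. Fix a compact interval $J\subset(p_-,p_0)$, with $p_*$ in its interior, on which $(w\sigma)'>0$.

Let $\mathcal W$ be the set of positive $C^\infty$ weights $w$ that agree with the initial one outside $J$ and satisfy $(w\sigma)'>0$ on $J$. With the $C^\infty$ topology it is a Baire space. All its members have the same $p_0$. For each of them, $b$ strictly decreases on $J$ and equals $b_*$ at an interior point $p_*(w)$ of $J$, which is the left endpoint of $U$.

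\begin{theorem}\label{sharp}
For all $w\in\mathcal W$ outside a meager set, and for every choice of optimal pairs, the convergence \eqref{law} is uniform in no neighborhood of $p_*(w)$. In particular, Theorem \ref{main} is false if $b_*$ is replaced by a larger constant.
\end{theorem}

The proof rests on an explicit perturbation. Fix $0\le\zeta\in C_c^\infty(\R)$ with $\int\zeta(y)e^{-i\tau_*y}dy\ne0$, and let $\varepsilon_n=\exp(-n^{1/4})$. Given $w\in\mathcal W$ and $p_*=p_*(w)$, define $\tilde w_n$ by
\[
\frac1{\tilde w_n(p)}=\frac1{w(p)}+\varepsilon_n\,\zeta\Big(\frac{\sqrt n\,(p-p_*)}{\sigma(p_*)}\Big).
\]
Then $\tilde w_n\to w$ in $\mathcal W$.

\begin{lemma}\label{unstable}
Let $\delta_n$ and $\tilde\delta_n$ belong to optimal pairs for $w$ and $\tilde w_n$ at sample size $n$. They cannot both satisfy \eqref{law} uniformly in a neighborhood of $p_*$.
\end{lemma}

\begin{proof}
Suppose that they do so in a neighborhood of a compact interval $J_1\subset J$ with $p_*$ in its interior.

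\emph{Step 1: a linear equation.} Let $\tilde v_n$ be the minimax risk for $\tilde w_n$. Since $\tilde w_n\le w$, we have $\tilde v_n\le v_n$. Using the prior $\pi_n$ and Theorem \ref{main}(ii), we get for some $c_0>0$
\[
\tilde v_n\ge v_n-C\pi_n(\{\tilde w_n\ne w\})\ge v_n-e^{-c_0\sqrt n}.
\]
With $c_1=\lim\sqrt n\,v_n>0$, it follows that
\begin{equation}\label{source}
s_n:=\sqrt n\Big(\frac{\tilde v_n}{\tilde w_n}-\frac{v_n}w\Big)=(c_1+o(1))\,\varepsilon_n\zeta\Big(\frac{\sqrt n(p-p_*)}{\sigma(p_*)}\Big)+O\big(\sqrt n\,e^{-c_0\sqrt n}\big).
\end{equation}
Put $g_n=\sqrt n(\tilde\delta_n-\delta_n)$, which is uniformly bounded by Lemma \ref{basic}(iii). Let $\sg_x(t)$ be $1$ for $t>x$ and $-1$ for $t\le x$. The continuous function
\[
p\mapsto E_p\big[\sg_x(X)(\delta_n(X)-p)\big]-v_n/w(p)
\]
is nonpositive, and it vanishes at $\delta_n(x+)$ by Lemma \ref{basic}(ii). The corresponding function for $\tilde w_n$ is nonpositive and vanishes at $\tilde\delta_n(x+)$. So their difference vanishes at some $q=q_n(x)$ between these two points:
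\begin{equation}\label{linear}
E_q\big[\sg_x(X)\,g_n(X)\big]=s_n(q).
\end{equation}
Moreover, $\sqrt n(q_n(x)-x)\to\sigma(x)b(x)$ uniformly on $J_1$.

\emph{Step 2: choice of a peak.} Let
\[
\Theta(x)=\int_{p_*}^x\frac{b_*-b(t)-\kappa\sgn(t-p_*)}{\sigma(t)}\,dt .
\]
For $\kappa=0$ this is positive on both sides of $p_*$. So we can fix a small $\kappa>0$ such that $\Theta>0$ at both ends of $J_1$, $\Theta>-c_0/2$ on $J_1$, and no point of $\mathcal Z$ has real part $b_*\pm\kappa$. Define
\[
N_n(x)=\sup_B\big|E_x[g_n(X)1_B(X)]\big|,\qquad\Lambda_n=\varepsilon_n+\sup_{x\in J_1}N_n(x)e^{-\sqrt n\,\Theta(x)},
\]
where $B$ runs over the subintervals of $[x-n^{-1/2},x+n^{-1/2}]$. If $\Lambda_n\le2\varepsilon_n$, let $x_n=p_*$. Otherwise choose $x_n\in J_1$ with
\begin{equation}\label{nonzero}
N_n(x_n)\ge\tfrac14\Lambda_ne^{\sqrt n\,\Theta(x_n)}.
\end{equation}
As $N_n$ is bounded, $\Theta(x_n)\le o(1)$, so $x_n$ stays away from the ends of $J_1$. Along a subsequence, one of two cases occurs.
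\begin{itemize}
\item[(A)] $\sqrt n(x_n-p_*)\to\pm\infty$. Then we put $p_n=x_n$.
\item[(B)] $\sqrt n(x_n-p_*)$ is bounded. Then we put $p_n=p_*$.
\end{itemize}
We may assume that $p_n\to\bar p$ and that $\varepsilon_n/\Lambda_n$ converges. Write $b=b(\bar p)$ and
\[
M_n=\Lambda_ne^{\sqrt n\,\Theta(p_n)}\ge\varepsilon_ne^{-c_0\sqrt n/2}.
\]
In local coordinates at $p_n$ we have $N_n(T_n^{-1}y)/M_n\le e^{C|y|}$ on $T_n(J_1)$, and
\begin{equation}\label{envelope}
\limsup_{n\to\infty}\frac{N_n(T_n^{-1}y)}{M_n}\le\omega(y):=
\begin{cases}e^{(b_*-b\mp\kappa)y}&\text{in case (A)},\\ e^{-\kappa|y|}&\text{in case (B)}.\end{cases}
\end{equation}
By \eqref{source}, $s_n(T_n^{-1}u)/M_n\to\alpha\zeta(u)$ locally uniformly. Here $\alpha=0$ in case (A), and $\alpha=c_1\lim\varepsilon_n/\Lambda_n$ in case (B).

\emph{Step 3: compactness.} Let $Q_n$ be the law of $T_n(X)$ under $p_n$. Let $\Gamma_n$ be the right-continuous function with $\Gamma_n(0)=0$ and
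\[
d\Gamma_n(t)=\frac{g_n(T_n^{-1}t)}{M_n\,\varphi(t)}\,dQ_n(t).
\]
Put $k_n(t,u)=\ell_n(t,u)\varphi(t)$. This kernel tends to $\varphi(t-u)$ locally uniformly, with its derivative in $t$. Set
\[
G_n(y,u)=\int\sg_y(t)\,k_n(t,u)\,d\Gamma_n(t).
\]
By \eqref{linear} there are $u_n(y)$ such that, locally uniformly in $y$,
\begin{equation}\label{local}
u_n(y)\to y+b,\qquad G_n(y,u_n(y))\to\alpha\zeta(y+b).
\end{equation}

We first control the tails of $G_n$ for bounded $u$. The part outside $T_n(J_1)$ tends to zero, by \eqref{tails} with $r$ large and the lower bound on $M_n$. Let $B\subset T_n(J_1)$ be an interval of length at most $1/\max\sigma$, and let $t_0\in B$. By \eqref{lr}, the ratio $\ell_n(t,u)/\ell_n(t,t_0)$ is positive and monotone in $t$, and is at most $Ce^{-c(u-t_0)^2}$ on $B$. Its superlevel sets are intervals, so the definition of $N_n$ gives
\[
\Big|\int_Bk_n(t,u)\,d\Gamma_n(t)\Big|\le Ce^{-c(u-t_0)^2}\,\frac{N_n(T_n^{-1}t_0)}{M_n}\le Ce^{-c(u-t_0)^2+C|t_0|}.
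\]
Thus the tails are uniformly small. Taking $u=t_0$ and integrating by parts, we also see that the $\Gamma_n$ are locally uniformly bounded. By \eqref{envelope},
\begin{equation}\label{increments}
\limsup_{n\to\infty}|\Gamma_n(t)-\Gamma_n(t_0)|\le C\omega(t_0)\qquad\text{for }|t-t_0|\le1 .
\end{equation}

Now let $y_n<y_n'$ have a common finite limit. Integration by parts and the tail bound show that
$G_n(y_n',u_n(y_n))-G_n(y_n',u_n(y_n'))\to0$. So, by \eqref{local},
\[
2\int_{(y_n,y_n']}k_n(t,u_n(y_n))\,d\Gamma_n(t)=G_n(y_n,u_n(y_n))-G_n(y_n',u_n(y_n))\to0 .
\]
The left side is $2\varphi(b)(\Gamma_n(y_n')-\Gamma_n(y_n))+o(1)$. Hence the $\Gamma_n$ are asymptotically equicontinuous, and a subsequence converges locally uniformly to a continuous function $\Gamma$. Passing to the limit in \eqref{local}, we obtain the Riemann--Stieltjes equation
\[
\int\sgn(t-y)\,\varphi(t-y-b)\,d\Gamma(t)=\alpha\zeta(y+b),\qquad y\in\R .
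\]

\emph{Step 4: the contradiction.} For $\chi\in C_c^\infty$, the function $h=\chi'*\Gamma$ satisfies $|h|\le C_\chi\omega$ by \eqref{increments}, and
\[
K_bh(y)=\alpha\,(\chi*\zeta)(y+b).
\]
In case (A), Lemma \ref{liouville} applied to the line $\operatorname{Re}z=b_*\mp\kappa$ gives $h=0$.

In case (B), $b=b_*$ and $h$ is integrable. By \eqref{symbol}, the Fourier transform of $K_bh$ vanishes at $\tau_*$. Since $\chi$ is arbitrary, the choice of $\zeta$ forces $\alpha=0$. The Fourier transform of $h$ then vanishes almost everywhere, so again $h=0$.

In both cases $\Gamma$ is constant, and so $N_n(x_n)/M_n\to0$. But in both cases $\Lambda_n>2\varepsilon_n$ for large $n$: in (A) because $x_n\ne p_*$, and in (B) because $\alpha=0$. Hence \eqref{nonzero} holds, and it gives $N_n(x_n)/M_n\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $J_1\subset J$ be a compact interval with rational ends, and let $j,N$ be positive integers. Let $\mathcal E(J_1,j,N)$ be the set of $w\in\mathcal W$ such that, for each $n\ge N$, some optimal pair satisfies
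\[
|\sqrt n(\delta_n(x)-x)-\sigma(x)b(x)|\le1/j\qquad\text{on }J_1 .
\]
This set is closed. Indeed, $b$ depends continuously on $w$. For fixed $n$, optimal pairs for convergent weights have a convergent subsequence, pointwise for the estimators and weakly for the priors. Its limit is an optimal pair for the limiting weight.

The union of the boundaries of these countably many closed sets is meager. Let $w$ lie outside it. Suppose that some optimal pairs satisfy \eqref{law} uniformly on such an interval $J_1$ with $p_*(w)$ in its interior. Then, for each $j$, the weight $w$ is an interior point of some $\mathcal E(J_1,j,N_j)$. So $\tilde w_n\in\mathcal E(J_1,j,N_j)$ for all large $n$. Letting $j$ grow slowly with $n$, we obtain optimal estimators $\tilde\delta_n$ for $\tilde w_n$ that satisfy \eqref{law} uniformly on $J_1$. This contradicts Lemma \ref{unstable}.
\end{proof}

\section{Conclusions and further remarks}

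On the interval $U$, the exact minimax estimator uses just enough bias towards the hardest parameter to raise its risk to the minimax level. Its standardized bias also gives the logarithmic slope of every least favorable prior. The size of $U$ is governed by one constant, which is the same for all exponential families and cannot be increased. Three questions are not settled here.

\begin{itemize}
\item Theorem \ref{sharp} concerns generic weights. It does not decide whether \eqref{coinlaw} holds for the unweighted coin on $(0,p_*]$ and $[1-p_*,1)$. For that weight, Lemma \ref{unstable} says only that if the law holds uniformly across $p_*$, then a perturbation of size $\exp(-n^{1/4})$ destroys it. We expect that analyticity postpones the oscillations to a smaller positive value of $p$, but we have not proved this.

\item Beyond the threshold, the local limits on the left of $p_0$ are still left-finite equilibria, by Lemma \ref{limit}. Describing the estimator there calls for a classification of the equilibria of level $b>b_*$, and in particular of those with $d(y)-y$ periodic.

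\item The corner of the loss is what produces \eqref{contact}. Our arguments say nothing about losses that are differentiable at the origin.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{A} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{BDLP} L. P. Barnes, A. Dytso, J. Liu and H. V. Poor, \emph{$L^1$ estimation: on the optimality of linear estimators}, arXiv:2309.09129.

\bibitem{BCDO} D. Benko, D. Coroian, P. D. Dragnev and R. Orive, \emph{Probability, minimax approximation and Nash-equilibrium. Estimating the parameter of a biased coin}, arXiv:1605.08721.

\bibitem{B} P. J. Bickel, \emph{Minimax estimation of the mean of a normal distribution when the parameter space is restricted}, Ann. Statist. 9 (1981), 1301--1309.

\bibitem{Bl} C. R. Blyth, \emph{On minimax statistical decision procedures and their admissibility}, Ann. Math. Statist. 22 (1951), 22--42.

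\bibitem{FB} C. Ferrie and R. Blume-Kohout, \emph{Estimating the bias of a noisy coin}, arXiv:1201.1493.

\bibitem{FCC} H. E. Fettis, J. C. Caslin and K. R. Cramer, \emph{Complex zeros of the error function and of the complementary error function}, Math. Comp. 27 (1973), 401--407.

\bibitem{H} J. H\'ajek, \emph{Local asymptotic minimax and admissibility in estimation}, Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. I (1972), 175--194.

\bibitem{HL} J. L. Hodges and E. L. Lehmann, \emph{Some problems in minimax point estimation}, Ann. Math. Statist. 21 (1950), 182--197.

\bibitem{JM} I. M. Johnstone and K. B. MacGibbon, \emph{Minimax estimation of a constrained Poisson vector}, Ann. Statist. 20 (1992), 807--831.

\bibitem{KR} S. Karlin and H. Rubin, \emph{The theory of decision procedures for distributions with monotone likelihood ratio}, Ann. Math. Statist. 27 (1956), 272--299.

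\bibitem{L} B. Ya. Levit, \emph{On asymptotic minimax estimates of the second order}, Theory Probab. Appl. 25 (1980), 552--568.

\bibitem{SDT} T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen, \emph{Sharp minimax theory for randomized experiments}, arXiv:2608.13822.

\bibitem{W} A. Wald, \emph{Statistical Decision Functions}, Wiley, 1950.

\end{thebibliography}

\end{document}
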